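# Robust Bayesian persuasion with correlated leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender persuades a receiver who also observes an outside signal. The sender knows something about how that signal depends on the state, but nothing about how it is correlated with her own message, and she maximizes her worst-case payoff. There are $n$ states and her payoffs lie in $[0,1]$. Suppose that the outside signal has a known distribution and that no realization has probability above $\delta$ in any state. We show that no information structure, however many messages it uses, improves on the best partition of the states by more than $3\sqrt{n\delta}$. The threshold is sharp: the largest possible gain tends to zero if and only if $n\delta$ does. A partition is exactly optimal if the known distribution is atomless, or if the distribution is only known to lie in a set closed under public mixtures. In these two cases we characterize all optimal finite information structures. This extends the characterization of Dworczak and Pavan (2022) from unrestricted to restricted outside information.

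**Keywords:** Bayesian persuasion; Robustness; Unknown correlation; Partitions

**JEL classification:** D81, D82, D83

## 1 Introduction

### 1.1 Motivation

How should a sender disclose information when the receiver may learn more than she intends? The two leading answers rest on extreme assumptions. In Kamenica and Gentzkow (2011), the receiver learns nothing else, and the sender typically relies on carefully calibrated noise. In Dworczak and Pavan (2022), the receiver may learn anything, and the sender can guarantee no more than her payoff from full disclosure.

Kitano and Yanagita (2026a) open up the ground between these cases. They attach to each information structure a set of more informative structures that the sender fears, and ask how much pessimism the persuasion model should contain. Their analysis is axiomatic and leaves this set largely unrestricted. They also single out an intriguing kind of leakage, which is useless by itself and becomes useful only in combination with the sender's disclosure.

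We study a natural source of such leakage and solve the sender's problem. A sender often knows how accurate the receiver's other source is, but not how its errors relate to her own. Two examples illustrate this.

1. A regulator designs a stress test. It knows the track record of the credit ratings that investors also read, but not whether the test and the ratings err on the same banks.
2. A platform releases perturbed consumer data. A developer holds logs that say nothing about consumers by themselves, but that may be correlated with the perturbation.

Our conclusion is that this doubt removes the value of noise, provided that the outside signal has enough possible realizations. The sender should announce which cell of a partition contains the state. She need not disclose everything, and the best partition depends on what she knows about the outside source.

### 1.2 Model overview

There are $n$ states, and the sender's payoffs lie in $[0,1]$. The receiver's outside source belongs to a set $H$. After the sender chooses an information structure, Nature chooses a source in $H$ and a joint distribution of the message and the outside signal with the prescribed marginals in each state. The *gain from randomization* is the sender's best guarantee minus her best guarantee from a partition.

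Theorem 1, our main result, concerns a single known source whose realizations each have probability at most $\delta$ in every state. The gain is at most $\min\{3\sqrt{n\delta},\,2n(n-1)\delta\}$, for all preferences and all message spaces. It is therefore zero for an atomless source, such as a Gaussian signal of known precision. Conversely, against a source with at most $n-1$ equally likely realizations, the gain can be arbitrarily close to the entire payoff range. What decides whether noise can be useful is thus how fine the outside signal is relative to the state space. The upper bound does not require the outside signal to be informative.

Theorem 2 concerns a known atomless source, or any set $H$ closed under public mixtures. Such sets include those defined by a bound on likelihood ratios, on mutual information, or in the Blackwell order. A partition is then exactly optimal. Moreover, whether a finite information structure is optimal depends only on which messages are possible in which states.

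Theorem 3 concerns outside signals that are independent of the state and take at most $k$ values. The smallest $k$ that makes the gain exactly zero in every problem is of order $n^2$.

### 1.3 Related literature

We use the robust persuasion criterion of Kitano and Yanagita (2026a), but none of their axioms. The closest result is in Dworczak and Pavan (2022). They also let Nature correlate its signal with the sender's message, and they place no limit on that signal. Their argument relies on Nature's ability to reveal the state. We recover their characterization as Corollary 2. Yang and Yang (2026) study nested problems in which the follower moves a distribution of posteriors along a stochastic order. Our leakage sets are not of this form, because they depend on the noise in an information structure and not only on the posteriors it induces.

Kolotilin et al. (2017) study a receiver with private information of known distribution, and Hu and Weng (2021) and Kosterina (2022) study a sender who does not know the receiver's private beliefs. In these papers, the receiver's information is unrelated to the sender's noise. Haghtalab, Qiao and Yang (2024) study messages that leak between receivers. Known marginals with unknown correlation appear in Carroll (2017) for screening and in de Oliveira, Ishii and Lin (2021) for a decision maker who combines given sources.

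It is well known that a finite information structure is a lottery over deterministic ones (Green and Stokey, 2022; Gentzkow and Kamenica, 2017). It is also known that an uninformative signal can complement another (Shannon, 1949; Börgers, Hernando-Veciana and Krähmer, 2013). Cavounidis, Furlan and Georgiadis-Harris (2025) and Cheng, Kim and Tam (2026) use these facts to design secret communication. In our model, the adversary uses them, and they make the mixture-closed case of Theorem 2(i) short. Theorem 1 needs more, because Nature must work with a fixed source whose realizations are indivisible and whose probabilities vary with the state.

Finally, purification theorems show that a designer with atomless information can replicate randomization (Dvoretzky, Wald and Wolfowitz, 1951; Zeng, 2023). Here the state space is finite, so she cannot. Kamenica and Lin (2025) show that, generically, a partition is optimal in the standard finite model exactly when commitment has no value. Our foundation for partitions places no restriction on preferences.

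## 2 Model

### 2.1 Setting

The state space $\Omega$ has $n\ge2$ elements. An act maps states to lotteries over a finite set of outcomes, and a menu $A$ is a nonempty finite set of acts. The sender has expected utility $v$, with values in $[0,1]$, and prior $\nu$. The receiver has expected utility $u$ and prior $\mu$. Both priors have full support. We call these data a *problem*.

After a signal with likelihood vector $x\in\mathbb R_+^\Omega$, the receiver chooses from the set $c^x(A)$ of acts that maximize $\sum_\omega\mu_\omega x_\omega u(f_\omega)$. Ties are broken against the sender, so her payoff, weighted by the probability of the signal, is

$$
\phi(x)=\min_{f\in c^x(A)}\sum_{\omega}\nu_\omega x_\omega v(f_\omega).
$$

The function $\phi$ is lower semicontinuous and positively homogeneous of degree one, and $0\le\phi(x)\le\nu\cdot x$.

An *information structure* is a family $\sigma=(\sigma_\omega)_{\omega\in\Omega}$ of probability measures on a standard Borel space. It is *finite* if this space is finite. If the receiver observes the structure $\pi$, the sender obtains

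$$
W(A,\pi)=\int\phi(x(z))\,m(dz),
$$

where $m$ dominates every $\pi_\omega$ and $x_\omega=d\pi_\omega/dm$. By homogeneity, the choice of $m$ is immaterial.

We identify a partition $\Pi$ of $\Omega$ with the structure that announces the cell containing the state. We write $\sigma\otimes\eta$ for the conditionally independent combination of $\sigma$ and $\eta$. The *public mixture* $\alpha\eta\cup(1-\alpha)\eta'$ runs $\eta$ with probability $\alpha$ and $\eta'$ otherwise, and reports which one was run.

### 2.2 Correlated leakage

We call the structure that generates the receiver's outside signal a *source*. Let $H$ be a nonempty set of sources.

**Definition 1.** The **correlated leakage set** $\mathcal L^H(\sigma)$ consists of all structures $\pi$ on pairs $(s,t)$ such that, for some $\eta\in H$ and every $\omega$, the marginals of $\pi_\omega$ are $\sigma_\omega$ and $\eta_\omega$. The sender's **guarantee** is

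$$
V^H(A,\sigma)=\inf_{\pi\in\mathcal L^H(\sigma)}W(A,\pi).
$$

A structure is **worst-case optimal** if it maximizes $V^H(A,\cdot)$.

The receiver knows $\pi$ and observes both $s$ and $t$. For a single source, we write $V^\eta$ in place of $V^{\{\eta\}}$.

The message of a partition is constant in each state, so it can be combined with a source in only one way. The best guarantee from a partition is therefore

$$
D^H(A)=\max_\Pi\ \inf_{\eta\in H}W(A,\Pi\otimes\eta).
$$

The **gain from randomization** is

$$
G^H(A)=\sup_\sigma V^H(A,\sigma)-D^H(A)\ge0 .
$$

**Definition 2.** A source $\eta$ is **$\delta$-fine** if $\eta_\omega(\{t\})\le\delta$ for all $\omega$ and $t$. It is **atomless** if it is $0$-fine, and **worthless** if $\eta_\omega$ does not depend on $\omega$. A set $H$ is **mixture-closed** if it contains every public mixture of any two of its members.

The following sets are mixture-closed:

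- all sources;
- all worthless sources;
- all garblings of a given source;
- all sources that obey a given bound on likelihood ratios, on mutual information with the state, or on the divergence of posteriors from the prior.

**Remark 1.** Every member of $\mathcal L^H(\sigma)$ is Blackwell more informative than $\sigma$. If all sources in $H$ are worthless, a sender who discloses nothing faces an uninformed receiver. Up to Blackwell equivalence, this is the condition $\mathcal L(o)=\{o\}$ that Kitano and Yanagita (2026a) impose on the null structure $o$. We do not require it in general.

**Remark 2.** The substantive assumption is that the sender cannot vouch for the independence of her noise from the outside signal. A random device that she does trust can be included in the state, as in Section 5.2.

## 3 Examples

### 3.1 A worthless outside signal

A prosecutor wants a conviction. The judge convicts if guilt is more likely than not, and the prior probability of guilt is $0.3$. The standard solution recommends conviction whenever the defendant is guilty, and with probability $a$ just below $3/7$ when he is innocent. It yields almost $0.6$.

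Suppose that the judge also sees a number $t$, uniform on $[0,1]$ in both states. Nature can arrange for an innocent defendant to receive the recommendation exactly when $t\le a$. The judge then ignores the recommendation if $t\le a$, and learns the state otherwise. The prosecutor obtains $0.3(1-a)\approx0.17$.

Full disclosure guarantees $0.3$, and by Theorem 1 nothing does better. More generally, with two states and a known atomless source, either full disclosure or no disclosure is worst-case optimal.

### 3.2 An outside signal of bounded strength

Now let there be one guilty state $g$ and two innocent states $i_1,i_2$, with prior $(0.3,0.2,0.5)$. For $\lambda\ge1$, let $H$ consist of the sources with $\eta_\omega\le\lambda\eta_{\omega'}$ for all $\omega,\omega'$. By Theorem 2, it suffices to compare partitions.

Isolating $g$ guarantees $0.3$. Any partition that pools $g$ with $i_2$ yields $0$ against a worthless source. Pooling $g$ with $i_1$ alone guarantees $0.5$ if $\lambda<3/2$. If $\lambda\ge3/2$, the source with likelihood vectors $(0.4,0.6,0.6)$ and $(0.6,0.4,0.4)$ holds this pool to $0.26$.

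The best guarantee is thus $0.5$ for $\lambda<3/2$, and $0.3$ otherwise. In the first case, it lies strictly between the full-disclosure payoff and the standard persuasion value.

## 4 Worst-case optimal information structures

### 4.1 A known source

**Theorem 1.**

(i) *For every problem with $n$ states and every $\delta$-fine source $\eta$,*

$$
G^\eta(A)\le\min\left\{3\sqrt{n\delta},\ 2n(n-1)\delta\right\}.
$$

*In particular, if $\eta$ is atomless, a partition is worst-case optimal.*

(ii) *Let $\eta$ be worthless and uniform on $N$ signals. For every $n\ge2$ and $\gamma>0$, there is a problem with $n$ states and a common prior in which*

$$
G^\eta(A)\ge\min\left\{1,\frac{n-1}{N}\right\}-\gamma .
$$

All proofs are in the Appendix. For $\delta\in(0,1]$, let $\bar G(n,\delta)$ be the supremum of the gain over problems with $n$ states and $\delta$-fine sources. Taking $N=\lceil1/\delta\rceil\le2/\delta$ in part (ii) gives the following.

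**Corollary 1.** *We have $\min\{1,n\delta/4\}\le\bar G(n,\delta)\le3\sqrt{n\delta}$. Hence, along any sequence of pairs $(n,\delta)$, $\bar G(n,\delta)\to0$ if and only if $n\delta\to0$.*

To prove part (i), we let Nature use the outside signal as the sender's random device. Given that signal, the message should reveal a cell of some partition and nothing else. The partition should also be unrelated to the signal, so that the sender receives an average of partition payoffs.

Two obstacles arise. The sender may use far more messages than the source has realizations. Also, payoffs are discontinuous, so one state with residual noise can spoil the construction for that realization.

We overcome them by treating frequent and rare messages differently. Each state has few frequent messages, and these can be allocated to outside signals with little rounding error. Rare messages are divided among the states, signal by signal, by a cake-cutting procedure. A small random reserve of outside signals absorbs what is left.

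### 4.2 A set of sources

For a finite structure $\sigma$ with message set $S$, let $K(\sigma)$ be the set of structures $\rho$ on $S$ such that $\rho_\omega(s)=0$ whenever $\sigma_\omega(s)=0$. Write $\rho(s)=(\rho_\omega(s))_\omega$, and let $\circ$ denote the coordinatewise product. Define

$$
\psi_\sigma(x)=\min_{\rho\in K(\sigma)}\ \sum_{s\in S}\phi(x\circ\rho(s)).
$$

This is the sender's payoff after an outside signal with likelihood vector $x$, if Nature may rechoose all the positive entries of $\sigma$.

**Theorem 2.** *Suppose that $H$ is mixture-closed, or that it consists of one atomless source. In every problem:*

(i) *A partition is worst-case optimal, and the sender's value is $D^H(A)$.*

(ii) *A finite structure $\sigma$ is worst-case optimal if and only if*

$$
\int\psi_\sigma(x(t))\,m(dt)\ \ge\ D^H(A)\qquad\text{for every }\eta\in H, \tag{1}
$$

*where $x_\omega=d\eta_\omega/dm$. In that case, every structure in $K(\sigma)$ is worst-case optimal.*

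Condition (1) involves only the pattern of zeros in $\sigma$. An optimal structure may therefore randomize only if the probabilities it uses do not matter. A sender who breaks ties among worst-case optimal structures with a conjecture, as in Dworczak and Pavan (2022), maximizes her conjectured payoff over the zero patterns that satisfy (1).

Let $e_\omega$ be the unit vector of state $\omega$, and let $\phi^{\rm full}(x)=\sum_\omega x_\omega\phi(e_\omega)$. When the source is unrestricted, (1) separates across messages.

**Corollary 2** (Dworczak and Pavan, 2022). *Let $H$ contain all sources. Then full disclosure is worst-case optimal. A finite $\sigma$ is worst-case optimal if and only if, for every message $s$, $\phi(x)\ge\phi^{\rm full}(x)$ for all $x\ge0$ supported on $\{\omega:\sigma_\omega(s)>0\}$.*

### 4.3 The size of a worthless leak

Let $H_k$ be the set of worthless sources with at most $k$ signals. Nature now chooses the probabilities of these signals, but their number is limited. We ask when the gain is exactly zero.

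**Theorem 3.**

(i) *If $k\ge2n(n-1)+1$, then $G^{H_k}(A)=0$ in every problem with $n$ states.*

(ii) *If $k\le\lfloor n^2/4\rfloor$, then $G^{H_k}(A)>0$ in some problem with $n$ states.*

Thus a leak of $2\log_2n+O(1)$ bits, which by itself says nothing about the state, eliminates the gain from randomization. This holds no matter how much randomness the sender uses.

## 5 Discussion

### 5.1 Continuous noise

A sender might hope to protect herself by using very diffuse noise. The next result shows that this exposes her to every possible leakage. Write $\pi\trianglerighteq\sigma$ if $\sigma$ is a garbling of $\pi$.

**Proposition 1.** *Let $H$ be the set of worthless sources, and suppose that every $\sigma_\omega$ is atomless. Then*

$$
V^H(A,\sigma)=\inf_{\pi\trianglerighteq\sigma}W(A,\pi).
$$

The sender's noise serves as the key of a one-time pad, in the sense of Shannon (1949). For atomless structures, the criterion of Dworczak and Pavan (2022) is therefore exactly right even when the outside source is known to be worthless.

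### 5.2 Irrelevant information

Kitano and Yanagita (2026b) show that a sender who fears unrestricted leakage may deliberately disclose information that is irrelevant to her objective. Kitano and Yanagita (2026a, Section 3.3) ask whether this occurs in other environments. We give an exact answer for a known atomless source and an attribute that is irrelevant to both players.

Fix a problem and an atomless source $\eta$. Enlarge the state to $(\omega,z)$, where $z$ is uniform on $N$ values and independent of $\omega$ under both priors. Neither the acts nor the distribution of the outside signal depend on $z$. Let $V_N$ be the sender's best guarantee, and let

$$
V_\infty=\sup_{\sigma\text{ finite}}W(A,\sigma\otimes\eta)
$$

be her value in the original problem when the source is known to be conditionally independent of her message.

**Proposition 2.** *We have $D^\eta(A)\le V_N\le V_\infty$ and $V_N\to V_\infty$. If $V_\infty>D^\eta(A)$, then for all large $N$ every worst-case optimal structure depends on $z$. If $V_\infty=D^\eta(A)$, a partition that ignores $z$ is worst-case optimal for every $N$.*

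Kamenica and Lin (2025) observe that irrelevant attributes can stand in for randomization. Here they are strictly better than the sender's own noise, because she knows that the outside signal is independent of them. This motive differs from the pre-emption studied by Kitano and Yanagita (2026b).

### 5.3 Scope

Theorems 1(i), 2 and 3(i) use only the three properties of $\phi$ listed in Section 2.1. They therefore also cover a non-Bayesian receiver, or several receivers who see the same signals, whenever the sender's payoff is a lower semicontinuous function of the Bayesian posterior with values in $[0,1]$.

Theorem 1 locates the threshold $\delta\asymp1/n$ up to a constant factor, and it gives the exact order in $\delta$ for fixed $n$. It does not determine the joint rate between $n\delta$ and $\sqrt{n\delta}$, which we leave open. We also make no claim of exact optimality for a set of several sources that is not mixture-closed.

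## Appendix

### Preliminaries

We suppress the menu $A$. A standard Borel space embeds in $\mathbb R$, so we take messages and outside signals to be real numbers when convenient. We use the following standard results.

- **Finite splitting.** For a finite Borel measure on $\mathbb R$ and $\delta>0$, there is a finite Borel partition of $\mathbb R$ in which every element is a singleton or has measure at most $\delta$.
- **Lyapunov's theorem.** Given finitely many finite atomless measures and a probability vector $(\alpha_1,\dots,\alpha_k)$, there is a Borel partition whose $j$th element carries the fraction $\alpha_j$ of each measure.
- **Measurable selection** (Bertsekas and Shreve, 1978, Proposition 7.33). If $g$ is lower semicontinuous on the product of a metric space and a compact metric space $K$, then $\min_{\rho\in K}g(x,\rho)$ is lower semicontinuous in $x$ and has a Borel minimizer.

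Call a structure $\rho$ *partitional with partition $\Pi$* if $\rho_\omega=\rho_{\omega'}$ for states in the same cell, and $\rho_\omega$ and $\rho_{\omega'}$ are mutually singular for states in different cells.

Fix a source $\eta$ with densities $x(t)$ with respect to $m$. For a Borel set $J$ of outside signals, let

$$
w(J,\Pi)=\int_J\sum_{B\in\Pi}\phi(x(t)\circ\mathbf 1_B)\,m(dt),
\qquad
\bar\eta(J)=\sum_\omega\nu_\omega\eta_\omega(J).
$$

Let $\mathcal J$ be a finite Borel partition of the outside signals into *pieces*. Then $\sum_{J}w(J,\Pi)=W(\Pi\otimes\eta)$.

Suppose that structures $(\rho^J)_{J\in\mathcal J}$ satisfy

$$
\sum_{J\in\mathcal J}\eta_\omega(J)\,\rho^J_\omega=\sigma_\omega\qquad\text{for every }\omega. \tag{2}
$$

Drawing $t$ from $\eta_\omega$, and then drawing the message from $\rho^J_\omega$ when $t\in J$, defines a member of $\mathcal L^\eta(\sigma)$. Piece $J$ contributes at most $\bar\eta(J)$ to its payoff.

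If $\rho^J$ is partitional with partition $\Pi$, piece $J$ contributes exactly $w(J,\Pi)$. Indeed, the likelihood vector of a message under $\rho^J$ is then almost everywhere a multiple of some $\mathbf 1_B$ with $B\in\Pi$. For each $B$ the multiples integrate to one, and $\phi$ is homogeneous.

### Proof of Theorem 1

We begin with four lemmas. The first rounds a vertex of a polytope, as in Lenstra, Shmoys and Tardos (1990). The second is systematic sampling (Madow, 1949). The third adapts the moving knife of Dubins and Spanier (1961).

**Lemma 1.** *Suppose that $\eta_\omega(J)\le\delta$ for all $\omega$ and all $J\in\mathcal J$, and let $\varepsilon\in(0,1)$. There is a random set $\mathcal R\subseteq\mathcal J$ such that $\Pr(J\in\mathcal R)=\varepsilon$ for every $J$ and, in every realization,*

$$
\sum_{J\notin\mathcal R}\eta_\omega(J)\le1-\varepsilon+n\delta\qquad\text{for every }\omega .
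$$

*Proof.* Consider the polytope of all $y\in[0,1]^{\mathcal J}$ with $\sum_J\eta_\omega(J)y_J=\varepsilon$ for every $\omega$. It contains the constant vector $\varepsilon$, which is therefore the mean of a random vertex $y$. Given $y$, put $J$ in $\mathcal R$ with probability $y_J$. A vertex has at most $n$ fractional coordinates, so the pieces with $y_J=1$ have $\eta_\omega$-mass at least $\varepsilon-n\delta$. ∎

**Lemma 2.** *Let finitely many items have weights $d_J\in[0,\delta]$ with sum at most $\Lambda>0$. Let $q$ be a probability vector on a finite set of options. There is a random assignment of items to options such that each item's option has law $q$ and, in every realization, option $j$ receives total weight at most $\Lambda q(j)+\delta$. Options with $q(j)=0$ receive no items.*

*Proof.* Lay the items out as consecutive half-open segments of lengths $d_J$ on a circle of circumference $\Lambda$. Separately, cut the circle into half-open arcs of lengths $\Lambda q(j)$, and rotate this second pattern uniformly at random. Assign each item to the arc containing its initial point. Its option then has law $q$. The segments assigned to $j$ are disjoint and lie in arc $j$ extended by $\delta$. ∎

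**Lemma 3.** *Let $Y\subset\mathbb R$ be finite, and let $r_1,\dots,r_k$ be finite Borel measures whose atoms have mass at most $\theta$, with $|Y|+k\le n$. Suppose that $0<d_i\le\delta$ and*

$$
r_i(\mathbb R)>d_i+(n-1)(\theta+\delta)\qquad\text{for every }i .
$$

*Then there are disjoint Borel sets $I_1,\dots,I_k\subseteq\mathbb R\setminus Y$ with $r_i(I_i)\ge d_i$.*

*Proof.* Start at $a=-\infty$. Let $b$ be the least real number such that $r_i((a,b]\setminus Y)\ge d_i$ for some unserved $i$. Give this set to one such $i$, replace $a$ by $b$, and repeat.

By the minimality of $b$, every other unserved $j$ has $r_j((a,b)\setminus Y)\le d_j\le\delta$. It therefore loses at most $\delta+\theta$ in this round. Deleting $Y$ costs it at most $|Y|\theta$. Since $|Y|+k-1\le n-1$, every unserved $j$ always has mass greater than $d_j$ left to the right of $a$ and outside $Y$. Together with the right-continuity of distribution functions, this shows that $b$ exists in every round. ∎

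**Lemma 4.** *For every structure $\sigma$, there are a partition of the messages into $M\le2n-1$ Borel blocks and a probability distribution $p$ on at most $n(M-1)+1$ maps $F$ from states to blocks such that:*

(a) *$\sum_{F:F(\omega)=C}p(F)=\sigma_\omega(C)$ for every state $\omega$ and block $C$;*

(b) *if two states have the same image under some $F$ in the support of $p$, that block is a singleton.*

*Consequently, for $F$ in the support of $p$, the structure $\rho^F_\omega=\sigma_\omega(\cdot\mid F(\omega))$ is partitional, with some partition $\Pi^F$, and $\sigma=\sum_Fp(F)\rho^F$.*

*Proof.* Let $\tau=\sum_\omega\sigma_\omega$, a measure of total mass $n$. By finite splitting, partition the messages into blocks that are either *small*, meaning $\tau(C)\le1$, or singletons with $\tau(C)>1$. Merge two small blocks whenever their union is small. When this process stops, any two blocks have total mass greater than one. There cannot be $n$ disjoint pairs of blocks, so $M\le2n-1$.

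The matrix $y_{\omega C}=\sigma_\omega(C)$ lies in the polytope defined by

$$
y\ge0,\qquad \sum_Cy_{\omega C}=1\ \text{ for every }\omega,\qquad \sum_\omega y_{\omega C}\le1\ \text{ for every small }C .
$$

The constraint matrix is a submatrix of the incidence matrix of a bipartite graph. It is totally unimodular, so the vertices are integral. Each vertex is a map $F$ satisfying (b). The polytope has dimension at most $n(M-1)$, and Carathéodory's theorem gives $p$ satisfying (a).

Under $\rho^F$, states in the same block have the same point mass, and states in different blocks have mutually singular distributions. Finally, (a) gives $\sigma=\sum_Fp(F)\rho^F$. ∎

We now prove part (i). An atomless source is $\delta$-fine for every $\delta>0$, so it suffices to treat $\delta>0$. Fix any structure $\sigma$. Apply finite splitting to $\sum_\omega\eta_\omega$. Since $\eta$ is $\delta$-fine, this gives pieces $\mathcal J$ with $\eta_\omega(J)\le\delta$ for all $\omega$ and $J$.

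**The bound $3\sqrt{n\delta}$.** Put

$$
\varepsilon=3\sqrt{n\delta},\qquad \theta=\sqrt{\delta/n},\qquad \Lambda=1-\varepsilon+n\delta .
$$

Payoffs lie in $[0,1]$, so we may assume that $\varepsilon<1$. Then $\theta>\delta$.

*Step 1: A lottery over partitions.* Call message $s$ *frequent* in state $\omega$ if $\sigma_\omega(\{s\})>\theta$. There are at most $1/\theta$ such messages. Let $\lambda_\omega$ be the restriction of $\sigma_\omega$ to all other messages, and let $\ell_\omega$ be its total mass.

The options of state $\omega$ are its frequent messages and a symbol $*$. Give them the budgets

$$
b_\omega(s)=\sigma_\omega(\{s\})-\delta,\qquad b_\omega(*)=\max\{0,\ \ell_\omega-n(\theta+\delta)\}.
$$

The budgets sum to at least

$$
1-\delta/\theta-n(\theta+\delta)=1-2\sqrt{n\delta}-n\delta\ \ge\ \Lambda,
$$

where the inequality uses $\sqrt{n\delta}<1/3$. Let $q_\omega$ be $b_\omega$ normalized to sum to one. Then $\Lambda q_\omega\le b_\omega$.

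A profile of options, one for each state, defines a partition. States that choose the same message form a cell, and each state that chooses $*$ forms a cell by itself. Let $p$ be the law of this partition when the options are drawn independently from the $q_\omega$.

*Step 2: Assigning options to pieces.* Draw the reserve $\mathcal R$ from Lemma 1. Given $\mathcal R$, apply Lemma 2 to the pieces outside $\mathcal R$, with weights $\eta_\omega(J)$ and law $q_\omega$, independently for each state $\omega$.

Each $J\notin\mathcal R$ receives a profile of options, and hence a partition $\Pi^J$. Conditional on $\mathcal R$, this partition has law $p$. In every realization and every state $\omega$:

- the pieces assigned to a frequent message $s$ have total weight at most $\sigma_\omega(\{s\})$;
- if any piece is assigned to $*$, then all such pieces have total weight at most $\ell_\omega-n(\theta+\delta)+\delta$.

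*Step 3: Constructing the messages.* Fix a realization. We process the pieces outside $\mathcal R$ one at a time and maintain residual measures $0\le r_\omega\le\lambda_\omega$, starting from $r_\omega=\lambda_\omega$.

Consider piece $J$. If state $\omega$ is assigned a message $s$, let $\rho^J_\omega$ be the point mass at $s$. Let $Y$ be the set of messages assigned in this way at $J$.

Now consider the states that are assigned $*$ and have $\eta_\omega(J)>0$. As the update below shows, such a state has so far lost a residual mass equal to the weight of its earlier pieces assigned to $*$. By Step 2,

$$
r_\omega(\mathbb R)\ \ge\ \eta_\omega(J)+n(\theta+\delta)-\delta\ >\ \eta_\omega(J)+(n-1)(\theta+\delta).
$$

The atoms of $r_\omega$ have mass at most $\theta$, and the number of these states plus $|Y|$ is at most $n$. Lemma 3 gives them disjoint sets $I_\omega\subseteq\mathbb R\setminus Y$ with $r_\omega(I_\omega)\ge\eta_\omega(J)$. Put

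$$
\rho^J_\omega=r_\omega(\cdot\cap I_\omega)/r_\omega(I_\omega),
$$

and replace $r_\omega$ by $r_\omega-\eta_\omega(J)\rho^J_\omega$, which is nonnegative.

Finally, if a state is assigned $*$ and has $\eta_\omega(J)=0$, let $\rho^J_\omega$ be a point mass at a point that is not an atom of any other $\rho^J_{\omega'}$. The resulting structure $\rho^J$ is partitional with partition $\Pi^J$.

After all pieces outside $\mathcal R$ have been processed, the measure

$$
\sigma_\omega-\sum_{J\notin\mathcal R}\eta_\omega(J)\rho^J_\omega
$$

is nonnegative. This follows from Step 2 on the frequent messages, and from $r_\omega\ge0$ on the others. Its mass is $\sum_{J\in\mathcal R}\eta_\omega(J)$. Normalize it and use it as $\rho^J_\omega$ for every $J\in\mathcal R$, making an arbitrary choice if the mass is zero. Then (2) holds.

*Step 4: The payoff.* In every realization,

$$
V^\eta(\sigma)\le\sum_{J\notin\mathcal R}w(J,\Pi^J)+\sum_{J\in\mathcal R}\bar\eta(J).
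$$

Each piece lies in $\mathcal R$ with probability $\varepsilon$, and otherwise its partition has law $p$. Taking expectations,

$$
V^\eta(\sigma)\le(1-\varepsilon)\sum_\Pi p(\Pi)\,W(\Pi\otimes\eta)+\varepsilon\ \le\ D^\eta+\varepsilon .
$$

**The bound $2n(n-1)\delta$.** Now take $p$ and the structures $\rho^F$ from Lemma 4. Consider variables $y_{JF}\ge0$, for $F$ in the support of $p$, subject to

$$
\sum_Fy_{JF}=1\ \text{ for every }J,\qquad
\sum_J\ \sum_{F:F(\omega)=C}\eta_\omega(J)\,y_{JF}=\sigma_\omega(C)\ \text{ for every }\omega,C .
$$

The point $y_{JF}=p(F)$ is feasible. Hence some vertex $y$ of this polytope satisfies

$$
\sum_{J,F}y_{JF}\,w(J,\Pi^F)\le\sum_Fp(F)\,W(\Pi^F\otimes\eta)\le D^\eta .
$$

For each $\omega$, one of the block equations is redundant. The vertex therefore has at most $|\mathcal J|+n(M-1)$ positive coordinates. Every piece has at least one, so at most $n(M-1)\le2n(n-1)$ pieces have more than one.

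The structures $\rho^J=\sum_Fy_{JF}\rho^F$ satisfy (2). Since $w\ge0$, the pieces with a single positive coordinate contribute at most $D^\eta$ in total. Each remaining piece contributes at most $\delta$. This completes the proof of part (i).

**Part (ii).** We may assume that $\gamma<1$. Let $\Omega=\{0,1,\dots,n-1\}$, with common prior $\nu_0=1-\gamma/2$ and the remaining mass divided equally. Choose

$$
0<a<\min\{1/(n-1),\,1/N\},\qquad 1<\beta<1/(aN).
$$

The act $f^0$ gives both players zero. For $j\ge1$, the act $f^j$ gives the sender one. It gives the receiver $1/\nu_j$ in state $j$, $-\beta/\nu_0$ in state $0$, and zero otherwise. At likelihood vector $x$, the receiver's score for $f^j$ is thus $x_j-\beta x_0$.

Under any partition, the receiver chooses $f^0$ in the cell containing state $0$, because $\beta>1$. Hence $D^\eta\le\gamma/2$.

Now let each state $j\ge1$ send message $j$. Let state $0$ send each message $j\ge1$ with probability $a$, and message $0$ otherwise. In every member of $\mathcal L^\eta(\sigma)$, a pair $(j,t)$ with $j\ge1$ has $x_j=1/N$ and $x_0\le a$. The score of $f^j$ is then positive, so the receiver does not choose $f^0$. Therefore

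$$
V^\eta(\sigma)\ge\gamma/2+(1-\gamma/2)(n-1)a .
$$

Taking $a$ close to its upper bound proves the claim. ∎

### Proof of Theorem 2

**Part (i).** The atomless case is contained in Theorem 1. Suppose that $H$ is mixture-closed, and write $\sigma=\sum_Fp(F)\rho^F$ as in Lemma 4. Given $\varepsilon>0$, choose $\eta^F\in H$ with $W(\Pi^F\otimes\eta^F)\le D^H+\varepsilon$.

Draw $F$ from $p$, independently of the state. Then draw the message from $\rho^F_\omega$ and, independently, draw $t$ from $\eta^F_\omega$. Let the outside signal be $(F,t)$. Its source is a public mixture of finitely many members of $H$, and so belongs to $H$. The message has law $\sigma$, and the payoff is

$$
\sum_Fp(F)\,W(\Pi^F\otimes\eta^F)\le D^H+\varepsilon .
$$

**Part (ii).** We first show that $V^H$ is convex on the structures with a fixed finite message set $S$. Take $\pi\in\mathcal L^H(\rho)$, $\pi'\in\mathcal L^H(\rho')$ and $\alpha\in(0,1)$. It suffices to find a member of $\mathcal L^H(\alpha\rho+(1-\alpha)\rho')$ with payoff $\alpha W(\pi)+(1-\alpha)W(\pi')$.

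If $H$ is mixture-closed, run $\pi$ or $\pi'$ with these probabilities, and add the label to the outside signal.

If $H=\{\eta\}$ with $\eta$ atomless, put $m=\sum_\omega\eta_\omega$. Let $\rho^t$ and $\rho'^t$ be the conditional laws of the message given $t$ under $\pi$ and $\pi'$. Consider the finitely many measures whose densities with respect to $m$ are

$$
x_\omega(t)\rho^t_\omega(s),\qquad x_\omega(t)\rho'^t_\omega(s),\qquad \sum_s\phi(x(t)\circ\rho^t(s)),\qquad \sum_s\phi(x(t)\circ\rho'^t(s)).
$$

By Lyapunov's theorem, some Borel set $J$ carries the fraction $\alpha$ of each. Using $\rho^t$ on $J$ and $\rho'^t$ elsewhere gives the required structure.

Next, $\sigma$ lies in the relative interior of the polytope $K(\sigma)$. For every $\rho\in K(\sigma)$, we can therefore write $\sigma=\alpha\rho+(1-\alpha)\rho'$ with $\rho'\in K(\sigma)$ and $\alpha\in(0,1)$. If $\sigma$ is worst-case optimal, convexity and part (i) give

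$$
D^H=V^H(\sigma)\le\alpha V^H(\rho)+(1-\alpha)D^H,
$$

so $\rho$ is worst-case optimal. It follows that $\sigma$ is worst-case optimal if and only if $\inf_{\rho\in K(\sigma)}V^H(\rho)\ge D^H$.

It remains to show that

$$
\inf_{\rho\in K(\sigma)}V^H(\rho)=\inf_{\eta\in H}\int\psi_\sigma(x(t))\,m(dt).
$$

If a joint structure has its message marginal in $K(\sigma)$, its conditional laws $\rho^t$ can be taken in $K(\sigma)$. This gives "$\ge$". Conversely, fix $\eta\in H$, and use measurable selection to choose $\rho^t\in K(\sigma)$ attaining $\psi_\sigma(x(t))$. The resulting joint structure has its message marginal in $K(\sigma)$ and has payoff $\int\psi_\sigma(x(t))\,m(dt)$. This gives "$\le$". ∎

### Proof of Corollary 2

The fully revealing source holds every partition to $\phi^{\rm full}(\mathbf 1)$, and the finest partition obtains this payoff against every source. Hence $D^H=\phi^{\rm full}(\mathbf 1)$.

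If the stated inequalities hold, then $\psi_\sigma\ge\phi^{\rm full}$. Since $\phi^{\rm full}$ is linear, (1) follows.

Conversely, suppose that $\phi(x)<\phi^{\rm full}(x)$ for some $x$ supported on $\{\omega:\sigma_\omega(s)>0\}$. Rescale so that $x\le\mathbf 1$. Some member of $K(\sigma)$ sends $s$ with certainty in all these states, so $\psi_\sigma(x)\le\phi(x)$. Also, $\psi_\sigma(e_\omega)=\phi(e_\omega)$. The source that sends one signal with likelihood vector $x$, and otherwise reveals the state, therefore violates (1). ∎

### Proof of Theorem 3

**Part (i).** All sources in $H_k$ are worthless, so $D^{H_k}=\max_\Pi W(\Pi)$. Given $\sigma$, let the outside signal be the map $F$ of Lemma 4, and draw the message from $\rho^F$. This signal is worthless and takes at most $2n(n-1)+1$ values. The payoff is $\sum_Fp(F)W(\Pi^F)\le D^{H_k}$.

**Part (ii).** Let $\Omega=\{1,\dots,n\}$, with a uniform common prior. The acts are indexed by the sets $E$ of ordered pairs of distinct states. In state $i$, act $E$ gives the receiver

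$$
|\{j:(j,i)\in E\}|-|\{j:(i,j)\in E\}|,
$$

and gives the sender $|\{j:(i,j)\in E\}|/n$.

The receiver maximizes $\sum_{(i,j)\in E}(x_j-x_i)$. With adverse tie-breaking,

$$
\phi(x)=n^{-2}\sum_{i,j}x_i\,\mathbf 1\{x_i<x_j\}.
$$

This vanishes exactly when all positive coordinates of $x$ are equal. In particular, $D^{H_k}=0$.

Let $h=\lfloor n/2\rfloor$. Each state $j\le h$ sends message $j$. Each state $i>h$ sends message $j\le h$ with probability $a_{ij}\in(0,1/h)$, and message $0$ otherwise. Call this structure $\sigma$.

Suppose that $V^{H_k}(\sigma)=0$. The admissible joint structures on a fixed set of $k$ outside signals form a compact set, and $W$ is lower semicontinuous on it. The infimum is therefore attained. We can then write $\sigma=\sum_tp_t\rho^t$, with at most $k$ terms and all $p_t>0$, where the positive coordinates of each vector $\rho^t(s)$ are equal.

For $j\le h$, we must have $\rho^t_j(j)=1$. Hence $\rho^t_i(j)\in\{0,1\}$ for all $i>h$. The array $(a_{ij})$ thus lies in the convex hull of at most $k$ points of $\{0,1\}^{h(n-h)}$.

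There are finitely many such hulls, and each has dimension at most $k-1<h(n-h)=\lfloor n^2/4\rfloor$. Choosing $(a_{ij})$ outside their union gives $V^{H_k}(\sigma)>0$. ∎

### Proof of Proposition 1

The inequality "$\ge$" holds because every member of $\mathcal L^H(\sigma)$ is more informative than $\sigma$.

For the converse, take $\pi\trianglerighteq\sigma$. Draw its signal $z$, and garble it into a message $s$ with law $\sigma$. Let $f$ be the act that the receiver chooses after $z$ under adverse tie-breaking, and label the acts by the integers modulo $|A|$.

The finitely many measures $\Pr(s\in\cdot\,,\ f=j\mid\omega)$ are atomless. By Lyapunov's theorem, there is a Borel map $d$ from messages to the integers modulo $|A|$ such that $d(s)$ is uniform and independent of $(\omega,f)$. The outside signal $t=f+d(s)$ is then uniform in every state, and hence worthless.

Observing $(s,t)$ is equivalent to observing $(s,f)$. The act $f$ is optimal given $z$, and therefore given $(z,s)$. Averaging the optimality inequalities shows that it remains optimal given $(s,f)$. Since ties are broken against the sender, her payoff from $(s,t)$ is at most her payoff when the receiver chooses $f$, which is $W(\pi)$. ∎

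### Proof of Proposition 2

The source remains atomless on the enlarged state space. By Theorem 1, $V_N$ is the best payoff from a partition of that space. Such a partition yields $W(\sigma\otimes\eta)$, where $\sigma_\omega(s)$ is the fraction of the values of $z$ for which $(\omega,z)$ lies in cell $s$. Every finite structure whose entries are multiples of $1/N$ arises in this way. Hence $D^\eta\le V_N\le V_\infty$.

Every finite structure is a limit of such structures as $N\to\infty$. On a fixed message set, $\sigma\mapsto W(\sigma\otimes\eta)$ is lower semicontinuous by Fatou's lemma. Thus $\liminf_NV_N\ge V_\infty$, and so $V_N\to V_\infty$.

If a structure does not depend on $z$, Nature can restrict itself to joint structures that do not depend on $z$. By Theorem 1, the guarantee is then at most $D^\eta$. The last two claims follow. ∎
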